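# On the Important Links of Acyclic $k$-pair Networks — Capacity Ranks Do Not Determine the Rate Region

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cai, Letaief, Fan and Feng conjectured that the rate region of a multi-source multi-sink network is determined by its links of small capacity rank. We disprove this conjecture with three unicast sessions, for linear and nonlinear codes alike. For every square $k\ge 9$, we construct two $k$-pair networks whose capacity factors agree up to any prescribed size and whose sum capacities differ by a factor of at least $\sqrt{k}/2$. We then prove exact replacements for acyclic networks with unit links, at most $k$ source links and at most $k$ sink links. For linear codes of any block length, the rate region is determined by the links found by iterating minimum cuts of size at most $2(k+1)^2$, and the order $k^2$ is optimal. Every rate vector outside the linear region is already excluded by the source and sink links together with links lying on $2k^2$ paths. For arbitrary codes in networks with at most $D$ hops, a number of links bounded in terms of $k$ and $D$ determines the rate region exactly.

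## I. INTRODUCTION

The capacity of a multicast network is given by its minimum cuts, and linear coding achieves it [1], [2]. With several independent sessions, the relation between cuts and capacity is much less clear. One case is completely understood. Wang and Shroff [3] and Cai, Letaief, Fan and Feng [4] characterized the solvable acyclic networks with two unit rate unicast sessions. The criterion of [4] involves only the four $\mathcal A$-sets, that is, the unions of the minimum cuts between a source and a sink.

The $\mathcal A$-set consists of the links of *capacity rank* one, a notion introduced in [5] and studied further in [6]. This led the authors of [4] to conjecture that the rate region of a general network is determined by its "important links," namely those of small capacity rank. They also asked for a cut-based criterion for $k$ pairs, and for the minimum family of solvable networks such that every solvable $k$-pair network contains one of them.

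Several cut bounds for multiple sessions are known [7], [8], [9]. The best edge-cut bound is not tight even for two sessions [9]. However, the looseness of a bound leaves open whether some other function of the small cuts gives the rate region. Connectivity conditions for three sessions appear in [10]. Solvability is undecidable in general [11], while scalar linear solvability can be decided in polynomial time when $k$ and the field are fixed [12]. For acyclic multicast networks, the number of coding nodes can be bounded independently of the network size [13]. Rules for simplifying general networks are given in [14], [15].

In this paper we disprove the conjecture and identify links that do determine the rate region. All networks are acyclic and have unit capacity links. In items 2) to 4) there are at most $k$ source links and at most $k$ sink links.

1) Links of arbitrarily large capacity rank can decide whether a 3-pair network is solvable (Theorem 3.3). For square $k\ge 9$, they can change the sum capacity of a $k$-pair network by a factor of at least $\sqrt k/2$ (Theorem 3.4). Both statements hold for arbitrary codes.

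2) For linear codes, the decomposition of [4] works for every $k$ once it is *iterated*. One repeatedly takes the $\mathcal A$-sets between links already found, whenever the minimum cut is at most $2(k+1)^2$. All other links can then be given unlimited capacity without changing the linear rate region (Theorem 4.3). A threshold of order $k^2$ is necessary (Proposition 4.4).

3) A rate vector outside the linear region stays outside when only the source links, the sink links and links on $2k^2$ suitable paths keep their capacities (Theorem 4.5).

4) For arbitrary codes in networks with at most $D$ hops, both a bounded link set and a bounded subnetwork determine the rate region (Theorem 5.2). The bounds depend only on $k$ and $D$. Within this class, the $k$-pair problem has a finite cut-based criterion and a finite minimum family (Corollary 5.3).

The counterexamples use links that every flow can bypass, but that allow interference to be cancelled. Their converse rests on discarding side information that is independent of what a sink receives, an idea found in [7], [8]. The linear results use transfer matrices [16] and random coding [17]. The rank estimate in Lemma 4.1 was suggested by the fact that the vanishing of a long product of $n\times n$ matrices has codimension about $n^2/2$ [18]. The rank reduction in Theorem 4.5 is an analogue of that of Barvinok [19] and Pataki [20].

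Section II gives the definitions. Section III presents the counterexamples, Section IV treats linear codes, and Section V treats networks with boundedly many hops. Section VI states what is left undecided.

## II. PRELIMINARIES

### A. Networks, $\mathcal A$-Sets, and Capacity Ranks

A *network* $\mathcal N$ is a finite directed acyclic graph with unit capacity links. Parallel links are allowed. Each *source* has no in-links and holds an independent message. Each *sink* has no out-links and demands some of the messages. Every message is demanded by some sink.

The links leaving sources and the links entering sinks are the *information links*, and they form the set $I$. A *$k$-network* has at most $k$ source links and at most $k$ sink links. A *$k$-pair network* has sources $s_1,\dots,s_k$ and sinks $t_1,\dots,t_k$, where $t_i$ demands the message of $s_i$. It has *width* $m$ if each of these terminals has $m$ links. The width is one unless stated otherwise.

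A link $e$ is an *up-link* of $g$, and $g$ is a *down-link* of $e$, if $e\neq g$ and some path starts with $e$ and ends with $g$. A network has *at most $D$ hops* if no path has more than $D$ links.

For distinct nodes $u,v$, let $C(u,v)$ be the maximum number of link-disjoint $u$-$v$ paths, and let $\mathcal A(u,v)$ be the union of the minimum $u$-$v$ cuts. A *capacity factor* for $(u,v)$ is an inclusion-minimal link set whose deletion decreases $C(u,v)$. The *capacity rank* of a link is the least size of a capacity factor containing it, or $\infty$ if there is none [5], [6]. Thus $\mathcal A(u,v)$ is the set of links of rank one.

### B. Codes and Rate Regions

In a *code* of length $n$, the messages are uniform on finite sets. Each link $e$ carries a signal $X_e$ with at most $2^n$ values, computed from what is available at $tail(e)$. The *rate region* $\mathcal R(\mathcal N)$ is the closure of the set of rate vectors achievable with error probability tending to zero. A $k$-pair network is *solvable* if it has an error-free code in which all messages and links use one alphabet of size at least two.

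In a *linear code* of block length $n$ over a finite field $\mathbb F$, message $i$ lies in $\mathbb F^{m_i}$, each link carries a vector in $\mathbb F^n$, all maps are linear, and decoding is error-free. The matrices that relate adjacent links are the *local coefficients*. They determine the *transfer matrix* from the source links to the sink links. The *linear region* $\mathcal L_{\mathbb F}(\mathcal N)$ is the closure of the set of vectors $(m_i/n)_i$. A $k$-pair network is *linearly solvable* if $m_i=n$ for all $i$ in some linear code. A code over a finite extension of $\mathbb F$ is also a linear code over $\mathbb F$, with a larger block length and the same rates.

*Definition 2.1:* For a link set $S\supseteq I$, the network $\mathcal N|S$ is obtained by giving unlimited capacity to all links outside $S$. The *pattern* of $S$ is the directed graph on $S$ with an arc $e\to g$ whenever some path from $e$ to $g$ contains no other link of $S$. The information links are labelled by their terminals and demands.

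A code for $\mathcal N|S$ amounts to choosing each non-source signal in $S$ as a function of its in-neighbors in the pattern. Hence the regions and the solvability of $\mathcal N|S$ depend only on the pattern.

### C. Three Classical Facts

(F1) Suppose that $r$ polynomial equations in $N$ variables have a solution over a finite field $\mathbb F$. Then they have at least $q^{N-r}/2$ solutions over $\mathbb F_q$ for infinitely many extensions $\mathbb F_q$ of $\mathbb F$. This follows from the dimension theorem and the Lang–Weil estimate [21].

(F2) Over an algebraically closed field, a linear space of nilpotent $r\times r$ matrices has dimension at most $r(r-1)/2$ [22].

(F3) A finite partially ordered set with no antichain of size $w+1$ is a union of at most $w$ chains [23].

## III. THE CAPACITY RANK CONJECTURE

### A. Two Lemmas

Fix integers $M\ge2$ and $m\ge1$. In this section a *channel* is a set of $m$ parallel links, and a *bundle* is a set of $M+m$ parallel links.

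*Lemma 3.1:* Let $\mathcal N$ be a $k$-pair network of width $m$, and let $Z$ be a link set. Suppose that every source-sink path meeting $Z$ has a section that contains all its links in $Z$ and whose end nodes are joined by a bundle disjoint from $Z$. Then, for every source $s$ and sink $t$:

1) the networks $\mathcal N$ and $\mathcal N\setminus Z$ have the same maximum flow and the same capacity factors of size less than $M$;

2) every link of $Z$ has capacity rank at least $M$.

*Proof:* Let $|F|<M$, and take a maximum family of link-disjoint $s$-$t$ paths in $\mathcal N\setminus F$. It has at most $m$ members. One at a time, reroute each member meeting $Z$ through the given bundle. A free link is always available, because $F$ contains fewer than $M$ links of the bundle and each other path uses at most one. Therefore $\mathcal N\setminus F$ and $\mathcal N\setminus(F\cup Z)$ have the same maximum flow.

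The same holds with $F\setminus Z$ in place of $F$. So deleting $F$ and deleting $F\setminus Z$ have the same effect on the maximum flow. A capacity factor of size less than $M$ is thus disjoint from $Z$, and both items follow. ∎

*Lemma 3.2:* Let $U$ and $V$ be independent random variables, let $W$ be arbitrary, and let $X$ and $Y$ be functions of $(U,W)$. Then
$$H(X|Y,W)\le H(X|Y,V)+H(W).$$

*Proof:* We have $H(X|Y,W)\le H(X|Y,V)+I(X;V|Y,W)$. By data processing and independence,
$$I(X;V|Y,W)\le I(U;V|W)\le I(U;V,W)=I(U;W|V)\le H(W).\qquad ∎$$

### B. Three Pairs

We define a 3-pair network $\mathcal T(m,z)$ of width $m$. It has channels $s_i\to u_i$ and $v_i\to t_i$ for $i=1,2,3$, and two further channels $r\to r'$ and $c\to c'$. Its bundles are listed below.

| Node | Receives a bundle from |
|---|---|
| $r$ | $u_1,\ u_2$ |
| $c$ | $u_1,\ u_3$ |
| $v_1$ | $r',\ c',\ u_3$ |
| $v_2$ | $r',\ u_1$ |
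| $v_3$ | $c',\ u_2$ |

Finally, it has a set $Z$ of $z\ge0$ parallel links from $r'$ to $c$.

*Theorem 3.3:* For every source and sink of $\mathcal T(m,z)$, the links of $Z$ have capacity rank at least $M$, and the capacity factors of size less than $M$ do not depend on $z$. The rate vector $(m,m,m)$ is linearly achievable over every finite field when $z\ge m$. On the other hand, every vector in $\mathcal R(\mathcal T(m,z))$ satisfies
$$R_1+R_2+R_3\le 2m+z.$$

*Proof:* A source-sink path through $Z$ passes $u_1$ or $u_2$, and later $v_1$ or $v_3$. If it passes $u_1$, use the bundle $u_1\to c$. If it passes $v_1$, use the bundle $r'\to v_1$. Otherwise use the bundle $u_2\to v_3$. Lemma 3.1 now gives the first assertion.

Let $X_1,X_2,X_3$ be the messages. Let $Y_1,Y_2$ be the signals on the channels $r\to r'$ and $c\to c'$. When $z\ge m$, send $Y_1=X_1+X_2$, forward it over $Z$, and send $Y_2=Y_1-X_1+X_3$. The sinks recover
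$$X_1=Y_1-Y_2+X_3,\qquad X_2=Y_1-X_1,\qquad X_3=Y_2-X_2.$$

For the converse, let $W$ be the signal on $Z$, which is a function of $Y_1$. The signal $Y_2$ is a function of $(X_1,X_3,W)$, and $t_3$ decodes from $(Y_2,X_2)$. Lemma 3.2 with $U=(X_1,X_3)$ and $V=X_2$, together with Fano's inequality, gives
$$H(X_3|Y_1,Y_2)\le zn+o(n).$$
The other two sinks give $H(X_1|Y_1,Y_2,X_3)=o(n)$ and $H(X_2|Y_1,X_1)=o(n)$. Hence $H(X_1,X_2,X_3)\le(2m+z)n+o(n)$. ∎

In particular, $\mathcal T(1,1)$ is solvable and $\mathcal T(1,0)$ is not, although they have the same nine $\mathcal A$-sets and the same capacity factors of size less than $M$. By [4, Theorem 4.8], this cannot happen with two unit rate sessions.

The conjecture also fails when the topology is kept and only the capacity of an unimportant link changes. In $\mathcal T(2,1)$, doubling one link of capacity rank at least $M$ raises the sum capacity from at most $5$ to $6$.

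### C. An Unbounded Gap

Let $k=b^2$, and index the sessions by the cells $(i,j)$ of a $b\times b$ array. The network $\mathcal G_b(m,z)$ has width $m$ and consists of:

1) channels $s_{ij}\to u_{ij}$ and $v_{ij}\to t_{ij}$ for each cell;

2) a channel $r_i\to r_i'$ for each row and a channel $c_j\to c_j'$ for each column;

3) bundles $u_{ij}\to r_i$, $\ u_{ij}\to c_j$, $\ r_i'\to v_{ij}$ and $c_j'\to v_{ij}$ for each cell;

4) a bundle $u_{i'j'}\to v_{ij}$ whenever $i'\ne i$ and $j'\ne j$;

5) $z$ parallel links $r_i'\to c_j$ for all $i,j$, which together form the set $Z$.

*Theorem 3.4:* For every source and sink of $\mathcal G_b(m,z)$, the links of $Z$ have capacity rank at least $M$, and the capacity factors of size less than $M$ do not depend on $z$. When $z\ge m$, all sessions achieve rate $m$ by a linear code over any finite field. Every vector in $\mathcal R(\mathcal G_b(m,z))$ satisfies
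$$\sum_{i,j}R_{ij}\le 2bm+b^4z.$$

*Proof:* Between its information links, a source-sink path through $Z$ visits
$$u_{i'j'},\ r_{i'},\ r_{i'}',\ c_j,\ c_j',\ v_{ij}.$$
If $j'=j$, use the bundle $u_{i'j'}\to c_j$. If $i'=i$, use $r_i'\to v_{ij}$. Otherwise use $u_{i'j'}\to v_{ij}$. So Lemma 3.1 applies.

Let $z\ge m$. Row channel $i$ sends $A_i=\sum_jX_{ij}$, which is forwarded over $Z$ to every $c_j$. Column channel $j$ sends
$$B_j=\sum_iA_i-\sum_iX_{ij},$$
the sum of all messages outside column $j$. Node $v_{ij}$ computes
$$X_{ij}=A_i-B_j+\sum_{i'\ne i,\ j'\ne j}X_{i'j'}.$$

Now consider an arbitrary code. Let $Y$ collect the signals on the $2b$ row and column channels. Let $W$ collect those on $Z$, so that $W$ is a function of $Y$. Fix a cell $(i,j)$. Let $U$ consist of the messages in row $i$ or column $j$, and let $V$ consist of the others.

The pair $Y_{ij}$ of signals on row channel $i$ and column channel $j$ is a function of $(U,W)$. The sink $t_{ij}$ decodes from $(Y_{ij},V)$. By Lemma 3.2 and Fano's inequality,
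$$H(X_{ij}|Y)\le H(X_{ij}|Y_{ij},W)\le b^2zn+o(n).$$
The joint entropy of the messages is at most $H(Y)+\sum_{i,j}H(X_{ij}|Y)$, which gives the bound. ∎

Thus $\mathcal G_b(1,1)$ has sum capacity $k$, while $\mathcal G_b(1,0)$ has sum capacity at most $2\sqrt k$. Any outer bound computed from the source-sink maximum flows and the capacity factors of size less than $M$ is therefore loose by a factor of at least $\sqrt k/2$ on some network. Comparing $z=1$ with $z=m$, for large $m$, approaches the same factor by changing capacities only.

## IV. IMPORTANT LINKS UNDER LINEAR CODING

In the examples above, a link $r_i'\to c_j$ lies in no small minimal cut between a source and a sink. It does lie in a small cut between two links that are themselves important. This suggests iterating the decomposition. Throughout this section, $\mathcal N$ is a $k$-network, $\mathbb F$ is a finite field, and
$$\kappa=2(k+1)^2 .$$

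### A. Deleting a Link

The paths in the next lemma may have any length, and the given code may already use all their links at full rate.

*Lemma 4.1:* Let $g$ be a link from $u$ to $v$ that is not an information link. Suppose that $\mathcal N\setminus\{g\}$ has more than $\kappa$ link-disjoint $u$-$v$ paths. Then every transfer matrix realized in $\mathcal N$ over $\mathbb F$ with block length $n$ is realized in $\mathcal N\setminus\{g\}$, with the same block length, over a finite extension of $\mathbb F$.

*Proof:* Fix $\mu=\kappa+1$ such paths, and let $T$ be the given transfer matrix. For any choice $x$ of local coefficients in $\mathcal N$, define a $\mu n\times\mu n$ matrix $G(x)$ as follows. Remove $g$, put zero on the source links, inject vectors on the first links of the $\mu$ paths, and read the signals on their last links.

We first show that $G(x)$ is very unlikely to have small rank. We then find an $x$ that realizes $T$ and has $G(x)$ of large rank, and use it to replace $g$.

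*Step 1.* We claim that, for $x$ uniformly random over $\mathbb F_q$,
$$\Pr\big[\operatorname{rank}G(x)<(2k+1)n\big]=O\big(q^{-(k^2+1/2)n^2}\big).\tag{1}$$
The implied constants may depend on $\mathcal N$ and $n$, but not on $q$.

Inject independent uniform $n\times n$ matrices on the $\mu$ first links. Each link $e$ then carries an $n\times n$ matrix $W_e$. Reveal these matrices in topological order. If $e$ follows $e'$ on one of the paths, then
$$W_e=KW_{e'}+E,$$
where the local coefficient $K$ is uniform and independent of $E$ and of everything revealed before. For a first link, the same formula holds with the identity matrix in place of $W_{e'}$ and with $E=0$.

Let $r=\operatorname{rank}W_{e'}$. Choose an $n\times r$ matrix $Q$ such that $W_{e'}Q$ has rank $r$. Given the past, $W_eQ$ is a uniform $n\times r$ matrix. Hence, for $r'<r$,
$$\Pr[\operatorname{rank}W_e=r'\mid\text{past}]=O\big(q^{-(n-r')(r-r')}\big).$$
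Put $\varphi(r)=(n-r)^2/2$. Then $\varphi(r')-\varphi(r)\le(n-r')(r-r')$ for $r'<r$, and $\varphi(r')-\varphi(r)\le0$ for $r'\ge r$. It follows that
$$\mathbb E\big[q^{\varphi(\operatorname{rank}W_e)-\varphi(r)}\mid\text{past}\big]=O(1).$$

The paths are link-disjoint, so we can multiply these estimates over all their links. The exponents telescope along each path, starting from $\varphi(n)=0$. By Markov's inequality, all $\mu$ last links carry the zero matrix with probability $O(q^{-\mu n^2/2})$.

Now let $J$ be a uniform $\mu n\times(2k+2)n$ matrix, independent of $x$. If $\operatorname{rank}G(x)<(2k+1)n$, then $G(x)J$ vanishes on some $n$-dimensional subspace of $\mathbb F_q^{(2k+2)n}$. There are $O(q^{(2k+1)n^2})$ such subspaces. The restriction of $J$ to a fixed one is a uniform injection of the kind just analyzed. Since $2k+1-\mu/2=-k^2-1/2$, the union bound gives (1).

*Step 2.* The condition that $x$ has transfer matrix $T$ consists of at most $k^2n^2$ polynomial equations, and it has a solution. By (F1), a fraction at least $q^{-k^2n^2}/2$ of all $x$ satisfies it, for infinitely many extensions $\mathbb F_q$. Comparing with (1), we obtain an $x$ with transfer matrix $T$ for which $G=G(x)$ has rank at least $(2k+1)n$.

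*Step 3.* Use this $x$ with $g$ removed. Let $A$ be the map from the source links to the last links of the paths. Let $B$ be the map from the injections to the sink links. Both have rank at most $kn$, so $G$ induces a map of rank at least $n$ from $\ker B$ to the cokernel of $A$. Hence there are a $\mu n\times n$ matrix $\Phi$ and an $n\times\mu n$ matrix $\Psi$ with
$$B\Phi=0,\qquad \Psi A=0,\qquad \Psi G\Phi=\mathrm{Id}_n.$$

Node $u$ computes $X_g$ as before and adds $\Phi X_g$ to the first links of the paths. Node $v$ applies $\Psi$ to the last links, obtains exactly $X_g$, and uses it as though it had arrived over $g$. The injection has no other effect on the sink links, since $B\Phi=0$. The transfer matrix is therefore still $T$. ∎

### B. Iterated $\mathcal A$-Sets

*Algorithm 4.2:* (The iterated $\mathcal A$-set.)

*Input:* A $k$-network $\mathcal N$.

*Output:* A link set $\mathcal A^*$.

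(1) Set $\mathcal A^*=I$.

(2) For all $e,g\in\mathcal A^*$ with $head(e)\ne tail(g)$ and $1\le C(head(e),tail(g))\le\kappa$, add $\mathcal A(head(e),tail(g))$ to $\mathcal A^*$.

(3) Repeat (2) until nothing changes.

*End.*

A link belongs to $\mathcal A(u,v)$ exactly when its deletion decreases $C(u,v)$. The algorithm therefore runs in time polynomial in the size of $\mathcal N$, uniformly in $k$.

*Theorem 4.3:* Every transfer matrix realized in $\mathcal N|\mathcal A^*$ over $\mathbb F$ is realized in $\mathcal N$, with the same block length, over a finite extension of $\mathbb F$. In particular,
$$\mathcal L_{\mathbb F}(\mathcal N)=\mathcal L_{\mathbb F}(\mathcal N|\mathcal A^*),$$
and a $k$-pair network $\mathcal N$ is linearly solvable if and only if $\mathcal N|\mathcal A^*$ is.

*Proof:* In a linear code for $\mathcal N|\mathcal A^*$, each non-source link $g\in\mathcal A^*$ carries a linear function of the signals $X_e$ with $e\to g$ in the pattern. Consider such an arc with $head(e)\ne tail(g)$. Some path from $head(e)$ to $tail(g)$ avoids $\mathcal A^*$, and this path meets every minimum cut between the two nodes. Step (2) of the algorithm therefore implies $C(head(e),tail(g))>\kappa$.

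For each such arc, add to $\mathcal N$ a new unit link from $head(e)$ to $tail(g)$. The result is an acyclic $k$-network. It realizes the given transfer matrix if each new link forwards $X_e$ and the old links outside $\mathcal A^*$ carry zero. Now delete the new links one at a time by Lemma 4.1. ∎

*Proposition 4.4:* Let $k=2p+2$ with $p\ge1$. Theorem 4.3 fails if $\kappa$ is replaced in Algorithm 4.2 by any number at most $p^2$.

*Proof:* Take $2p$ node-disjoint paths $P_1,\dots,P_p,Q_1,\dots,Q_p$, each joining its own source to its own sink. Mark links $a_{i1},\dots,a_{ip}$ on $P_i$ and links $b_{1j},\dots,b_{pj}$ on $Q_j$. The marked links are pairwise nonadjacent and are not information links.

Two further sources feed a node $u$, and a node $v$ feeds their two sinks. For all $i,j$, add links
$$u\to tail(a_{ij}),\qquad head(a_{ij})\to tail(b_{ij}),\qquad head(b_{ij})\to v.$$
Add also one link $g$ from $u$ to $v$.

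We have $C(u,v)=p^2+1$. The only up-links of $g$ end at $u$, and its only down-links start at $v$. So the modified algorithm never selects $g$. Once $g$ has unlimited capacity, routing solves the problem.

Suppose that the network itself has a linear solution. Each $P_i$ and each $Q_j$ is the only path for its session. Hence the transfer from the source of $P_i$ to $a_{ij}$ is invertible, and so is the transfer from $b_{ij}$ to the sink of $Q_j$. The only path from this source to this sink passes $a_{ij}$ and then $b_{ij}$, and its transfer must vanish. Thus the transfer from $a_{ij}$ to $b_{ij}$ is zero for all $i,j$. The two messages at $u$ then reach $v$ only over the unit link $g$, a contradiction. ∎

### C. Few Paths Suffice

The set $\mathcal A^*$ can be large. In a network of small degree it may contain every link. However, only a narrow part of it is needed to exclude any one rate vector.

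*Theorem 4.5:* Let $R\notin\mathcal L_{\mathbb F}(\mathcal N)$ be a rate vector. Then there is a set $S$ with $I\subseteq S\subseteq\mathcal A^*$ such that $S\setminus I$ is covered by at most $2k^2$ paths and $R\notin\mathcal L_{\mathbb F}(\mathcal N|S)$.

*Proof:* Allow each link $e$ of a linear code its own dimension $d_e$. Let $\Lambda$ be the set of vectors $c\in[0,\infty)^{\mathcal A^*}$ for which some sequence of linear codes and normalizations $n>0$ satisfies
$$\liminf m_i/n\ge R_i\ \text{ for all } i,\qquad \limsup d_e/n\le c_e\ \text{ for all } e\in\mathcal A^*.$$
This set is closed, and it is preserved by increasing coordinates. Direct sums of codes show that it is convex. By Theorem 4.3, it does not contain the all-one vector $\mathbf 1$.

For $I\subseteq S\subseteq\mathcal A^*$, let $c^S$ equal $1$ on $S$ and $k$ elsewhere. In $\mathcal N|S$ every signal is a linear function of at most $kn$ symbols, so
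$$R\in\mathcal L_{\mathbb F}(\mathcal N|S)\ \Longrightarrow\ c^S\in\Lambda.\tag{2}$$
If $\Lambda$ is empty, we may take $S=I$. Otherwise let $\lambda>1$ be the least number with $\lambda\mathbf 1\in\Lambda$. Call $e\in\mathcal A^*$ *tight* if $c_e=\lambda$ for every $c\in\Lambda$ with $c\le\lambda\mathbf 1$. Let $S$ consist of $I$ and the tight links.

By averaging, there is a $c^0\in\Lambda$ with $c^0\le\lambda\mathbf 1$ and with $c^0_e<\lambda$ for every link $e$ that is not tight. If $c^S\in\Lambda$, then for small $t>0$ the vector $(1-t)c^0+tc^S\in\Lambda$ has all coordinates below $\lambda$. This contradicts the choice of $\lambda$. By (2), $R\notin\mathcal L_{\mathbb F}(\mathcal N|S)$.

By (F3), it remains to exclude a set $\Omega$ of $w=2k^2+1$ tight links, no two of which lie on a common path. Put $\theta=k^2/w<1/2$. Take a sequence of codes witnessing $\lambda\mathbf 1\in\Lambda$. Pad them so that all links of $\mathcal A^*$ have a common dimension $d$, with $d/n\to\lambda$.

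In one such code, let each $e\in\Omega$ multiply its signal by $\mathrm{Id}+Z_e$. No path contains two links of $\Omega$, so the resulting change in the transfer matrix is linear in $(Z_e)_{e\in\Omega}$. Work over the algebraic closure of $\mathbb F$. The tuples that cause no change form a subspace $\mathcal Z$ of codimension at most $k^2d^2$. This subspace lies in the product of its $w$ coordinate projections. Hence one projection $\mathcal Z_e$ has codimension at most $\theta d^2$.

Choose $Z_e\in\mathcal Z_e$ minimizing $r=\operatorname{rank}(\mathrm{Id}+Z_e)$. Write $\mathrm{Id}+Z_e=PQ$, where $P$ is $d\times r$ and $Q$ is $r\times d$. The $r\times r$ matrices $Y$ with $PYQ\in\mathcal Z_e$ form a space of dimension at least $r^2-\theta d^2$. If one of them had an eigenvalue $\eta\ne0$, then $P(\mathrm{Id}-Y/\eta)Q$ would lie in $\mathrm{Id}+\mathcal Z_e$ and have rank less than $r$. So all of them are nilpotent, and (F2) gives
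$$r^2-\theta d^2\le r(r-1)/2,\qquad\text{whence}\qquad r\le\sqrt{2\theta}\,d.$$

Extend $Z_e$ to a tuple in $\mathcal Z$. This gives a code over a finite extension of $\mathbb F$, with the same transfer matrix, in which $e$ needs only $r$ symbols. The same $e$ occurs along a subsequence of the codes. Hence $\Lambda$ contains the vector that equals $\sqrt{2\theta}\,\lambda<\lambda$ at $e$ and $\lambda$ elsewhere. This contradicts the tightness of $e$. ∎

*Corollary 4.6:* Suppose that every path of $\mathcal N$ contains at most $D$ links of $\mathcal A^*$. Then
$$\mathcal L_{\mathbb F}(\mathcal N)=\bigcap_{S\supseteq I,\ |S|\le 2k^2D+2k}\mathcal L_{\mathbb F}(\mathcal N|S).$$
For fixed $k$, $D$ and $\mathbb F$, such networks have only finitely many linear regions.

*Proof:* The equality follows from Theorem 4.5. Each region on the right depends only on a pattern of bounded size, and there are finitely many such patterns. ∎

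## V. NETWORKS WITH A BOUNDED NUMBER OF HOPS

We now allow arbitrary codes. The number of hops is bounded, while the number of links and the node degrees are unrestricted.

*Lemma 5.1:* For all $k$ and $D$ there is a number $\sigma_0$ with the following property. Every $k$-network with at most $D$ hops has a link set $S\supseteq I$ of size $\sigma\le\sigma_0$, in which each non-source link $g$ has a set $\Delta(g)\subseteq S$ of up-links such that:

1) every path from a source to $g$ meets $\Delta(g)$;

2) for each $e\in\Delta(g)$, either $head(e)=tail(g)$ or $C(head(e),tail(g))\ge\sigma^2+\sigma$.

*Proof:* Otherwise there are networks $\mathcal N_1,\mathcal N_2,\dots$ in this class such that $\mathcal N_\nu$ has no such set of size at most $\nu$. We make the following construction in all of them at once, passing to subsequences as needed. In particular, the numbers of source and sink links are taken to be constant.

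Given a non-source link $g$ in each network, start with $\Delta(g)$ equal to the set of its source up-links, again of constant size. Item 1) holds. Examine a member $e$ of $\Delta(g)$. Along a subsequence, one of three cases occurs:

(a) $head(e)=tail(g)$;

(b) $C(head(e),tail(g))\to\infty$;

(c) $C(head(e),tail(g))$ is constant.

In cases (a) and (b), keep $e$. In case (c), replace $e$ by the links of a minimum cut from $head(e)$ to $tail(g)$, and examine them in turn. This preserves item 1). Each new link is a down-link of $e$ and an up-link of $g$. The replacements thus form a forest with finite branching and depth at most $D$, so the process stops.

Apply this construction to every non-source sink link, then to every non-source member of the resulting sets, and so on. Each step moves to up-links. We again obtain a forest with finite branching and depth at most $D$, so only finitely many steps are made.

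Let $S$ consist of $I$ and all members of the final sets $\Delta(g)$. If a link was treated more than once, keep any one of its sets. Along the last subsequence, $|S|$ is bounded, while every connectivity in case (b) tends to infinity. So $S$ has the required properties and size at most $\nu$ for large $\nu$, a contradiction. ∎

*Theorem 5.2:* For all $k$ and $D$ there is a number $f(k,D)$ with the following property. Every $k$-network $\mathcal N$ with at most $D$ hops has a link set $S\supseteq I$ and a subnetwork $\mathcal H$, each with at most $f(k,D)$ links, such that
$$\mathcal R(\mathcal H)=\mathcal R(\mathcal N)=\mathcal R(\mathcal N|S).$$
The same equalities hold for $\mathcal L_{\mathbb F}$ over every finite field. For a $k$-pair network, either all three networks are solvable or none is.

*Proof:* Take $S$ from Lemma 5.1. For every pair $(e,g)$ with $e\in\Delta(g)$ and $head(e)\ne tail(g)$, choose $\sigma^2$ link-disjoint paths from $head(e)$ to $tail(g)$ that avoid $S$. They exist by item 2). Let $\mathcal H$ consist of $S$ and these paths. It has at most $\sigma+\sigma^4D$ links.

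A code for $\mathcal H$ is a code for $\mathcal N$, and a code for $\mathcal N$ is a code for $\mathcal N|S$. Conversely, take a code for $\mathcal N|S$. By item 1), each non-source signal $X_g$ with $g\in S$ is a function of the signals on $\Delta(g)$. This function is linear if the code is linear.

Run $\sigma^2$ independent copies of the code on $\mathcal H$ as follows. Each link of $S$ carries all copies of its own signal. For each pair $(e,g)$, the $j$-th chosen path forwards the $j$-th copy of $X_e$. By induction in topological order, $tail(g)$ receives all copies of the signals on $\Delta(g)$ and can compute all copies of $X_g$.

A link outside $S$ carries at most one copy of one signal for each of at most $\sigma^2$ pairs, so it respects its capacity. The rates are unchanged, and the error probability grows by a factor of at most $\sigma^2$. A solution over an alphabet $\Sigma$ becomes a solution over $\Sigma^{\sigma^2}$. ∎

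This gives a counterpart of [4, Theorem 4.8] for any number of pairs.

*Corollary 5.3:* For all $k$ and $D$ there are a finite family $\mathcal F$ of networks and a finite family $\mathcal P$ of patterns such that the following are equivalent for every $k$-pair network $\mathcal N$ with at most $D$ hops:

(1) $\mathcal N$ is solvable.

(2) $\mathcal N$ has a subnetwork isomorphic to a member of $\mathcal F$, with corresponding terminals.

(3) No link set $S\supseteq I$ has its pattern in $\mathcal P$.

*Proof:* Let $\mathcal F$ consist of the solvable $k$-pair networks with at most $f(k,D)$ links and no isolated nodes, up to isomorphism. Let $\mathcal P$ consist of the unsolvable patterns on at most $f(k,D)$ links. Then (2) implies (1), and (1) implies (3). If (3) holds, then $\mathcal N|S$ is solvable for the set $S$ of Theorem 5.2. Hence $\mathcal H$ is solvable, which gives (2). ∎

*Remark 5.4:* For each fixed $k$ and $D$, condition (3) can be checked in polynomial time, with no restriction on the alphabet or the code. The families cannot be computed from $k$ and $D$, since that would decide the solvability of all multiple unicast networks, contrary to [11].

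## VI. CONCLUSIONS AND DISCUSSIONS

Small cuts between sources and sinks do not determine the rate region of an acyclic network. They fail for three unit rate sessions, and for square $k$ they can miss a factor of $\sqrt k/2$. For linear codes, it suffices to iterate the decomposition into point-to-point networks, using cuts of size at most $2(k+1)^2$. For arbitrary codes and boundedly many hops, a bounded number of links suffices.

These results do not settle the $k$-pair questions of [4] in full. The finite families of Corollary 5.3 require a bound on the number of hops, and our proof gives no explicit value of $f(k,D)$. Theorem 4.5 bounds the number of paths that carry the important links, but not the number of important links on each path. We have not decided whether the dependence on $D$ can be removed from Corollary 4.6. If it can, then the $k$-networks have only finitely many linear regions over each finite field. The proofs in Section IV use linearity throughout, and we do not know whether Theorems 4.3 and 4.5 hold for $\mathcal R$. We also do not know whether the order $\sqrt k$ of the gap in Section III is optimal.

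## REFERENCES

[1] R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung, "Network information flow," *IEEE Trans. Inf. Theory*, vol. 46, no. 4, 2000.

[2] S.-Y. R. Li, R. W. Yeung, and N. Cai, "Linear network coding," *IEEE Trans. Inf. Theory*, vol. 49, no. 2, 2003.

[3] C.-C. Wang and N. B. Shroff, "Beyond the butterfly: a graph-theoretic characterization of the feasibility of network coding with two simple unicast sessions," *IEEE ISIT*, 2007.

[4] K. Cai, K. B. Letaief, P. Fan, and R. Feng, "On the solvability of 2-pair unicast networks — a cut-based characterization," arXiv:1007.0465, 2010.

[5] K. Cai and P. Fan, "An algebraic approach to link failures based on network coding," *IEEE Trans. Inf. Theory*, vol. 53, no. 2, 2007.

[6] Y. Li, Y. Zhao, and H. Kan, "Capacity factors of a point-to-point network," arXiv:1201.0435, 2012.

[7] N. J. A. Harvey, R. Kleinberg, and A. Rasala Lehman, "On the capacity of information networks," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

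[8] G. Kramer and S. A. Savari, "Edge-cut bounds on network coding rates," *J. Network and Systems Management*, vol. 14, no. 1, 2006.

[9] S. Kamath, V. Anantharam, D. Tse, and C.-C. Wang, "The two-unicast problem," arXiv:1506.01105, 2015.

[10] S. Huang and A. Ramamoorthy, "On the multiple unicast capacity of 3-source, 3-terminal directed acyclic networks," arXiv:1302.4474, 2013.

[11] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," arXiv:2205.11461, 2022.

[12] K. Iwama, H. Nishimura, M. Paterson, R. Raymond, and S. Yamashita, "Polynomial-time construction of linear network coding," *ICALP*, 2008.

[13] M. Langberg, A. Sprintson, and J. Bruck, "The encoding complexity of network coding," *IEEE Trans. Inf. Theory*, vol. 52, no. 6, 2006.

[14] M. Effros, T. Ho, and S. Jalali, "On equivalence between network topologies," arXiv:1010.0654, 2010.

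[15] X. Xu, S. Thakor, and Y. L. Guan, "Reduced functional dependence graph and its applications," arXiv:1201.2231, 2012.

[16] R. Koetter and M. Médard, "An algebraic approach to network coding," *IEEE/ACM Trans. Networking*, vol. 11, no. 5, 2003.

[17] T. Ho, M. Médard, R. Koetter, D. R. Karger, M. Effros, J. Shi, and B. Leong, "A random linear network coding approach to multicast," *IEEE Trans. Inf. Theory*, vol. 52, no. 10, 2006.

[18] S. Pepin Lehalleur and R. Rimányi, "Geometry of fibers of the multiplication map of deep linear neural networks," preprint, 2024.

[19] A. I. Barvinok, "Problems of distance geometry and convex properties of quadratic maps," *Discrete Comput. Geom.*, vol. 13, 1995.

[20] G. Pataki, "On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues," *Math. Oper. Res.*, vol. 23, no. 2, 1998.

[21] S. Lang and A. Weil, "Number of points of varieties in finite fields," *Amer. J. Math.*, vol. 76, 1954.

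[22] M. Gerstenhaber, "On nilalgebras and linear varieties of nilpotent matrices, I," *Amer. J. Math.*, vol. 80, 1958.

[23] R. P. Dilworth, "A decomposition theorem for partially ordered sets," *Ann. of Math.*, vol. 51, 1950.
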